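# A logarithmic lower bound on the number variance of real symmetric matrices with diagonal disorder

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that the logarithmic number variance of Gaussian random matrices is, up to a constant factor, the smallest possible in a large class of non-invariant ensembles. Add to an arbitrary real symmetric matrix an independent diagonal, with i.i.d. entries whose density has bounded variation. Consider a window that contains $s\gg1$ eigenvalues on average, with a mean density of states bounded away from zero. We prove that the variance of the number of eigenvalues between two points, averaged over the choice of these points in the window, is at least $c\ln s$. The constant depends only on the disorder and on the lower bound for the density of states. The result holds down to the scale of the level spacing, and it covers the Anderson model on every graph, in any phase. A Rosenzweig–Porter ensemble attains the order $\ln s$. The bound is false for complex Hermitian matrices.

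## 1. Introduction

The variance of the number $I_N(a,b)$ of eigenvalues between two energies measures how rigid a random spectrum is. If the interval contains $s$ eigenvalues on average, independent levels give a variance $s$. The bulk of the Gaussian ensembles gives only $\frac{2}{\beta\pi^2}\ln s+O(1)$, with $\beta=1$ for the GOE and $\beta=2$ for the GUE [1].

Metz [2] recovered this logarithm from a replica-symmetric calculation that does not use the joint distribution of the eigenvalues. The aim was to reach non-invariant ensembles, and one motivation was the Anderson model on random regular graphs [3]. This raises the question of how small the variance can be once rotational invariance is given up. Can a suitable choice of the off-diagonal entries make a disordered spectrum more rigid than the GOE by an unbounded factor?

Rigorous information at the local scale has come from identifying the local statistics, one phase at a time. They are Poisson in the localised regime [4], and GOE when a sufficiently large GOE component is added to a matrix with a regular spectrum [5]. GOE statistics have recently been obtained for random regular graphs of fixed degree [6, 7], for these graphs with weak diagonal disorder [8], and for tori of dimension $d\ge3$ with polynomially small disorder [9]. These results do not cover a general graph, intermediate disorder, or a mobility edge. The diffusive theory of Altshuler and Shklovskii [10] and the relation between level correlations and return probabilities [11] suggest that a logarithm should always be present, but both rest on approximations.

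General variance bounds of first order in the disorder [12, 13] do not detect this logarithm. For Gaussian diagonal entries of variance $v$ and a mean density of states $\rho$, the Cramér–Rao inequality gives $\operatorname{Var}I_N(a,b)\ge vN[\rho(b)-\rho(a)]^2$. If $\rho$ is Lipschitz, the right side stays bounded for $|b-a|\le N^{-1/2}$.

In this work we consider any real symmetric matrix with independent diagonal disorder, and we prove that
$$
\Sigma^2(J):=\frac1{|J|^2}\int_J\!\int_J\operatorname{Var}I_N(a,b)\,da\,db\ \ge\ c\ln s, \tag{1}
$$
where $s\gg1$ is the mean number of eigenvalues in the window $J$ (Theorem 2). We assume that the mean density in $J$ is at least a fixed fraction of a global upper bound for that density. We also assume a bound on the total variation, or on the Fisher information, of the densities of the diagonal entries. Nothing is assumed about the eigenvectors, the geometry or the norm of the matrix. To our knowledge, no lower bound diverging with $s$ was known in this generality.

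Equation (1) follows from an inequality at a single complex energy, which also bounds the variance of the trace of the resolvent with no average over energies (Theorem 1). One consequence is that a real Anderson model with a fixed disorder density of bounded variation never has picket-fence statistics. Two known models show that the order $\ln s$ is optimal and that real symmetry is necessary.

We use a second-order Cramér–Rao inequality, in the spirit of Bhattacharyya [14], and we estimate its denominator as one does for a Skorokhod integral [15]. The new ingredients are a form of the Ward identity that expresses the number of eigenvalues through derivatives of the resolvent trace, and a regularisation of its coefficients that needs no information about the phase.

Section 2 defines the ensemble and derives this identity. Section 3 develops the integration by parts, and section 4 proves the bound at a single scale. Section 5 treats the number variance, the Anderson model and the two examples. We close with some open questions.

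## 2. The regularised number of eigenvalues

We study $N\times N$ matrices
$$
M=M_0+\operatorname{diag}(V_1,\dots,V_N), \tag{2}
$$
with eigenvalues $\lambda_1,\dots,\lambda_N$. The $V_x$ are independent, with densities $p_x$. The matrix $M_0$ is real symmetric, except in section 5.4. It may be random, provided it is independent of $V$.

We write $\langle\cdot\rangle$ for the average and $\operatorname{Var}X=\langle|X-\langle X\rangle|^2\rangle$. The number of eigenvalues between $a$ and $b$, in either order, is $I_N(a,b)$, and the number in $J$ is $I_N(J)$. The letters $C$ and $c_0$ denote positive absolute constants, which may change from line to line.

Let $\mathrm{TV}(p)$ be the total variation of $p$ on $\mathbb R$. Let $\mathcal F(p)=\int p'^2/p$ be its Fisher information, taken to be infinite if $p$ is not absolutely continuous. For $z=E+i\eta$ with $\eta>0$, define
$$
n=\Big\langle\sum_\alpha\frac{\eta^2}{(\lambda_\alpha-E)^2+\eta^2}\Big\rangle,\qquad
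\kappa=\min\Big\{\frac{\eta^2}{n}\sum_x\mathcal F(p_x),\ \Big(\frac\eta n\sum_x\mathrm{TV}(p_x)\Big)^2\Big\}. \tag{3}
$$
Thus $n$ is a regularised mean number of eigenvalues near $E$. We assume that $\kappa$ is finite. Both quantities are unchanged when $M$ is replaced by $(M-E)/\eta$ and $z$ by $i$, so we take $z=i$ until Theorem 1.

Put $G=(M-i)^{-1}$. This matrix is symmetric, and its entrywise imaginary part is the positive matrix $G\bar G=(M^2+1)^{-1}$. With $\mu_x=\operatorname{Im}G_{xx}$, we therefore have
$$
\sum_y|G_{xy}|^2=\mu_x\le1,\qquad |\operatorname{Im}G_{xy}|^2\le\mu_x\mu_y. \tag{4}
$$
Let $F=\operatorname{Tr}G$ and $\hat n=\operatorname{Im}F=\sum_x\mu_x$, so that $\langle\hat n\rangle=n$. Writing $\partial_x=\partial/\partial V_x$, we find
$$
\partial_jG_{xy}=-G_{xj}G_{jy},\qquad \partial_xF=-(G^2)_{xx},\qquad \partial_x\partial_yF=2G_{xy}(G^2)_{xy}. \tag{5}
$$
The last formula depends on real symmetry.

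Multiplying $G-\bar G=2iG\bar G$ by $G$ and taking the trace gives
$$
\hat n=\sum_xu_x\,\partial_xF-2i\sum_{x\ne y}\bar G_{xy}(G^2)_{xy},\qquad u_x=2i\bar G_{xx}-1. \tag{6}
$$
Since $1+2iG$ is unitary, $|u_x|\le1$. By eq. (5), each off-diagonal term with $G_{xy}\neq0$ equals $\partial_x\partial_yF$ times the phase $-i\bar G_{xy}/G_{xy}$.

Hence $\hat n$ is a combination of derivatives of $F$ with bounded coefficients. We shall smooth these coefficients and move the derivatives onto them. This produces a centred random variable whose standard deviation is $O(n)$ when $\kappa$ is bounded, and whose covariance with $F$ is of order $n$.

## 3. Integration by parts to second order

We first isolate a smooth part of each density.

**Lemma 1.** *There are absolutely continuous functions $0\le q_x\le p_x$ such that*
$$
\sum_x\int(p_x-q_x)\le\frac n{100},\qquad \Phi:=\sum_x\mathcal F(q_x)\le C\kappa n. \tag{7}
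$$

*Proof.* If the first term attains the minimum in eq. (3), take $q_x=p_x$.

Otherwise fix $d>0$, and let $p$ be a version of one of the densities whose pointwise variation equals $\mathrm{TV}(p)$. Define
$$
\tilde p(t)=\inf_{|t'-t|<d}p(t'),\qquad K(t)=\frac1d\cos^2\Big(\frac{\pi t}{2d}\Big)\mathbf 1_{|t|<d},\qquad q=\tilde p*K.
$$
The kernel satisfies $\int K=1$, $\int K'=0$ and $\mathcal F(K)=\pi^2/d^2$.

Let $m(v)$ and $\Omega(v)$ be the infimum and the variation of $p$ on $[v-2d,v+2d]$. Then $\int\Omega\le4d\,\mathrm{TV}(p)$, and for $|t-v|<d$,
$$
m(v)\le\tilde p(t)\le p(v)\le m(v)+\Omega(v).
$$
It follows that $0\le p-q\le\Omega$. The Cauchy–Schwarz inequality gives
$$
q'(v)^2=\Big(\int[\tilde p(t)-m(v)]K'(v-t)\,dt\Big)^2\le q(v)\,\Omega(v)\,\frac{\pi^2}{d^2}.
$$
Thus $\int(p-q)\le4d\,\mathrm{TV}(p)$ and $\mathcal F(q)\le4\pi^2\mathrm{TV}(p)/d$. Choose $d=n/(400\sum_x\mathrm{TV}(p_x))$. ∎

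Attach to each site a mark $\chi_x\in\{0,1\}$, equal to $1$ with conditional probability $q_x(V_x)/p_x(V_x)$. The pairs $(V_x,\chi_x)$ are independent of each other and of $M_0$. Set
$$
\xi_x=-\chi_x\frac{q_x'(V_x)}{q_x(V_x)},\qquad \delta_xf=\xi_xf-\chi_x\partial_xf,
$$
with $\xi_x=0$ when $\chi_x=0$. Then $\sum_x\langle\xi_x^2\rangle=\Phi$ and $\sum_x\langle1-\chi_x\rangle\le n/100$.

Suppose that $f$ and $h$ do not depend on $\chi_x$ and that, as functions of $V_x$, they are bounded with bounded continuous derivative. Integration by parts against $q_x$ gives
$$
\langle h\,\delta_xf\rangle=\langle\chi_xf\,\partial_xh\rangle. \tag{8}
$$
This holds conditionally on all the other variables, so $f$ and $h$ may each contain factors $\xi_y$ with $y\ne x$. For $y\ne x$, the operator $\delta_x$ commutes with $\partial_y$ and with $\delta_y$.

We measure derivatives using the random weights $g_x=\mu_x+n/N$. For a function $f$ of $V$ with values in a Hilbert space, put
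$$
|\nabla f|^2=\sum_j\frac{|\partial_jf|^2}{g_j},\qquad |\nabla^2f|^2=\sum_{j,l}\frac{|\partial_j\partial_lf|^2}{g_jg_l}.
$$
These are weighted norms of ordinary partial derivatives, so the usual product and chain rule estimates apply.

**Lemma 2.** *For $x\ne y$, let $u_{xy}=u_{yx}$ be functions of $M$ whose $V$-derivatives of every order $k\geq0$ are bounded. Then $Y_2=\sum_{x\ne y}\delta_x\delta_yu_{xy}$ satisfies*
$$
\langle|Y_2|^2\rangle\le C\sum_{x\ne y}\Big\langle g_xg_y|\nabla^2u_{xy}|^2+\xi_x^2g_y|\nabla u_{xy}|^2+\xi_x^2\xi_y^2|u_{xy}|^2\Big\rangle. \tag{9}
$$

*Proof.* Expand the square, and sort the terms by the number of sites that the two pairs share.

Suppose first that $\{x,y\}$ and $\{j,l\}$ are disjoint. Four applications of eq. (8) give
$$
\big\langle\delta_x\delta_yu_{xy}\,\overline{\delta_j\delta_lu_{jl}}\big\rangle
=\big\langle\chi_x\chi_y\chi_j\chi_l\,\partial_j\partial_lu_{xy}\,\overline{\partial_x\partial_yu_{jl}}\big\rangle.
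$$
The modulus of this term is at most
$$
\frac12\Big\langle\frac{g_xg_y}{g_jg_l}|\partial_j\partial_lu_{xy}|^2+\frac{g_jg_l}{g_xg_y}|\partial_x\partial_yu_{jl}|^2\Big\rangle.
$$
The sum of these expressions is bounded by the first term of eq. (9).

For pairs $\{x,y\}$ and $\{x,l\}$ with $y\ne l$, integrate by parts only in $V_y$ and $V_l$. The result is $\langle\chi_y\chi_l\,\delta_x\partial_lu_{xy}\,\overline{\delta_x\partial_yu_{xl}}\rangle$. The same weighted inequality bounds the sum over distinct $x,y,l$ by
$$
\sum_{x,y,l}\Big\langle\frac{g_y}{g_l}|\delta_x\partial_lu_{xy}|^2\Big\rangle
\le2\sum_{x\ne y}\big\langle\xi_x^2g_y|\nabla u_{xy}|^2+g_xg_y|\nabla^2u_{xy}|^2\big\rangle.
$$

For equal pairs, write $u=u_{xy}$ and expand directly:
$$
|\delta_x\delta_yu|^2\le4\big(\xi_x^2\xi_y^2|u|^2+(\xi_x^2g_y+\xi_y^2g_x)|\nabla u|^2+g_xg_y|\nabla^2u|^2\big).
$$
The orderings of the pairs contribute a factor of at most four. ∎

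## 4. The variance at a single scale

The phase $\bar G_{xy}/G_{xy}=\bar G_{xy}^2/|G_{xy}|^2$ is singular where $G_{xy}$ vanishes. We enlarge the denominator so that it controls the derivatives of $G_{xy}$ and, on average over $y$, its own derivatives. A derivative inserts a site into a product of resolvent entries, and this leads to a sum over paths.

Fix $\theta=10^{-3}$, and define $R^{(0)}_{xy}=|G_{xy}|^2$ and
$$
R^{(k)}_{xy}=\sum_{j_1,\dots,j_k}\frac{|G_{xj_1}G_{j_1j_2}\cdots G_{j_ky}|^2}{g_{j_1}\cdots g_{j_k}}.
$$
Summing successively over $y,j_k,\dots,j_1$ with eq. (4), we obtain
$$
\sum_yR^{(k)}_{xy}\le\mu_x. \tag{10}
$$
The regularised coefficients are
$$
u_{xy}=-i\,\frac{\bar G_{xy}^{\,2}}{R_{xy}},\qquad R_{xy}=\frac{\theta g_xg_y}{n}+\sum_{k\ge0}\theta^kR^{(k)}_{xy}. \tag{11}
$$
They are symmetric in $x$ and $y$, and $|u_{xy}|\le1$.

They also meet the requirements of Lemma 2. Let $P_{xy}=|G_{xy}|^2$ and $D=\operatorname{diag}(g_x)$. The series in eq. (11) is the matrix $P(1-\theta D^{-1}P)^{-1}$, and $D^{-1}P$ has row sums at most one. Since $|G_{xy}|\le1$ and $g_x\ge n/N$, all derivatives of $u_{xy}$ are bounded at fixed $N$ and $n$, uniformly in $M_0$.

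**Lemma 3.** *For every $x$ and every realisation of $M$,*
$$
\sum_yg_y\big(|\nabla u_{xy}|^2+|\nabla^2u_{xy}|^2\big)\le Cn. \tag{12}
$$

*Proof.* We start with the weights. By eqs. (4) and (5),
$$
|\partial_jg_x|=|\operatorname{Im}(G_{xj}G_{jx})|\le2|G_{xj}|\sqrt{\mu_x\mu_j},
$$
so $|\nabla g_x|\le2g_x$. Similarly, $\partial_j\partial_lg_x=2\operatorname{Im}(G_{xj}G_{jl}G_{lx})$. We use
$$
|\operatorname{Im}(abc)|\le|\operatorname{Im}a||bc|+|\operatorname{Im}b||ac|+|\operatorname{Im}c||ab|.
$$
By eq. (4), each of the three resulting arrays has weighted norm at most $\mu_x$. Hence $|\nabla^2g_x|\le6g_x$. If $w$ is a product of $k$ factors of the form $g_j^{\pm1/2}$, differentiating $\ln w$ now gives
$$
|\nabla w|\le kw,\qquad|\nabla^2w|\le(k^2+5k)w. \tag{13}
$$

Fix $x$ and $y$, and drop them from the notation. Let $\Psi^{(k)}$ be the vector, indexed by $(j_1,\dots,j_k)$, with components
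$$
G_{xj_1}G_{j_1j_2}\cdots G_{j_ky}\,(g_{j_1}\cdots g_{j_k})^{-1/2}.
$$
Then $|\Psi^{(k)}|^2=R^{(k)}$. A derivative of the product of resolvent entries inserts a site in one of $k+1$ places, and a second derivative inserts another in one of $k+2$ places. With eq. (13), this yields
$$
|\nabla\Psi^{(k)}|\le(k+1)\sqrt{R^{(k+1)}}+k\sqrt{R^{(k)}},
$$
$$
|\nabla^2\Psi^{(k)}|\le(k+1)(k+2)\sqrt{R^{(k+2)}}+2k(k+1)\sqrt{R^{(k+1)}}+(k^2+5k)\sqrt{R^{(k)}}.
$$

Let $\Psi$ be the direct sum of the scalar $(\theta g_xg_y/n)^{1/2}$ and all the vectors $\theta^{k/2}\Psi^{(k)}$, so that $|\Psi|^2=R$. We may differentiate it termwise, because $R^{(k)}\le1$ and $g_j\le2$. Put
$$
T=\sum_{k\ge0}(k+1)^4\theta^kR^{(k)},\qquad\tau=T/R.
$$
By the Cauchy–Schwarz inequality, $\sum_k(k+1)^2\theta^kR^{(k)}\le\sqrt{RT}$. Therefore
$$
|\nabla\Psi|^2\le CR\sqrt{1+\tau},\qquad|\nabla^2\Psi|^2\le CR(1+\tau).
$$
Since $|\nabla R|\le2|\Psi||\nabla\Psi|$ and $|\nabla^2R|\le2|\Psi||\nabla^2\Psi|+2|\nabla\Psi|^2$, we conclude that
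$$
|\nabla^m(1/R)|\le C\sqrt{1+\tau}\,/R,\qquad m=0,1,2.
$$

For the numerator, $|\nabla G_{xy}|^2=R^{(1)}$ and $|\nabla^2G_{xy}|^2\le4R^{(2)}$. Thus
$$
|\nabla^m(\bar G_{xy}^{\,2})|\le C\big(R^{(0)}+R^{(1)}+R^{(2)}\big)\le C\min(R,T),\qquad m=0,1,2.
$$
The product rule gives $|\nabla^mu|\le C\min(1,\tau)\sqrt{1+\tau}\le C\sqrt\tau$. Finally, $R_{xy}\ge\theta g_xg_y/n$ and eq. (10) imply
$$
\sum_yg_y\tau_{xy}\le\frac n{\theta g_x}\sum_yT_{xy}\le Cn.\qquad∎
$$

The next inequality allows a small term to be subtracted from $F$. In section 5 this term will be the contribution of distant eigenvalues.

**Proposition 1.** *Suppose that $n\ge1$. Let $f$ be a function of $M$ which is $C^2$ in $V$ and bounded together with its first two derivatives. Assume that*
$$
\nu:=|\operatorname{Im}f|+\sum_x|\partial_xf|+\sum_{x,y}|\partial_x\partial_yf|
$$
*satisfies $\langle\nu\rangle\le n/1000$. Then $\operatorname{Var}(F-f)\ge c_0(1+\kappa)^{-2}$.*

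*Proof.* Let $X=F-f$. Since $n\ge1$, we may assume that $\operatorname{Var}X\le n^2$. With the coefficients of eqs. (6) and (11), define
$$
\mathcal D=\sum_x\chi_xu_x\partial_x+\sum_{x\ne y}\chi_x\chi_yu_{xy}\partial_x\partial_y,\qquad Y_1=\sum_x\delta_xu_x,\qquad Y=Y_1+Y_2.
$$
Equation (8) gives $\langle Y\rangle=0$ and $\langle XY\rangle=\langle\mathcal DX\rangle$. Hence
$$
|\langle\mathcal DX\rangle|^2\le\langle|Y|^2\rangle\operatorname{Var}X. \tag{14}
$$

*The size of $Y$.* We have $|\partial_yu_x|=2|G_{xy}|^2$. Applying eq. (8) to the cross terms of $|Y_1|^2$ gives
$$
\langle|Y_1|^2\rangle\le2\Phi+2\sum_{x,y}\langle|\partial_yu_x|^2\rangle\le2\Phi+8n.
$$
The $\xi_x$ are independent and $\sum_x\langle g_x\rangle=2n$, so Lemmas 2 and 3 give $\langle|Y_2|^2\rangle\le C(n^2+n\Phi+\Phi^2)$. By eq. (7) and $n\geq1$,
$$
\langle|Y|^2\rangle\le Cn^2(1+\kappa)^2. \tag{15}
$$

*The size of $\langle\mathcal DX\rangle$.* Put $\epsilon_{xy}=1-\chi_x\chi_y|G_{xy}|^2/R_{xy}\in[0,1]$. Equations (5) and (6) give
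$$
\hat n-\mathcal DF=\sum_x(1-\chi_x)u_x\partial_xF-2i\sum_{x\ne y}\epsilon_{xy}\bar G_{xy}(G^2)_{xy}.
$$
We have $|\partial_xF|\le1$, $\sum_{x,y}|(G^2)_{xy}|^2\le\hat n$ and $\epsilon_{xy}^2\le\epsilon_{xy}$. Therefore
$$
|n-\langle\mathcal DF\rangle|\le\frac n{100}+2\sqrt{n\langle\mathcal E\rangle},\qquad\mathcal E=\sum_{x\ne y}\epsilon_{xy}|G_{xy}|^2. \tag{16}
$$
Use $\epsilon_{xy}\le(1-\chi_x)+(1-\chi_y)+(R_{xy}-|G_{xy}|^2)/R_{xy}$ together with eqs. (4), (10) and (11). This gives
$$
\mathcal E\le2\sum_x(1-\chi_x)+\frac\theta{1-\theta}\,\hat n+\min\Big\{\hat n,\ \frac{\theta(\hat n+n)^2}n\Big\}.
$$

To bound the minimum, let $Z=|\operatorname{Im}X|+n$. From $\operatorname{Var}X\le n^2$ and $|\langle\operatorname{Im}X\rangle|\le1.001\,n$ we get $\langle Z^2\rangle\le6n^2$. Also $\hat n+n\le Z+\nu$. The minimum is thus at most $4\theta Z^2/n$ when $\nu\le Z$, and at most $2\nu$ otherwise. Altogether,
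$$
\langle\mathcal E\rangle\le(0.02+0.002+0.024+0.002)\,n\le n/16.
$$

Equation (16) now gives $|\langle\mathcal DF\rangle|\ge0.49\,n$. Since $|\mathcal Df|\le\nu$, we obtain $|\langle\mathcal DX\rangle|\ge n/3$. Inserting this and eq. (15) in eq. (14) completes the proof. ∎

Taking $f=0$ and undoing the rescaling proves our first result.

**Theorem 1.** *Let $M$ be the real symmetric matrix (2), let $z=E+i\eta$ with $\eta>0$, and define $n$ and $\kappa$ by eq. (3). If $n\ge1$, then*
$$
\operatorname{Var}\operatorname{Tr}(M-z)^{-1}\ \ge\ \frac{c_0}{(1+\kappa)^2\,\eta^2},
$$
*where $c_0>0$ is an absolute constant.*

The order $\eta^{-2}$ is that of the Gaussian ensembles in the bulk.

## 5. The variance of $I_N$

### 5.1. The lower bound in an arbitrary window

**Theorem 2.** *Let $M$ be the real symmetric matrix (2), let $J$ be a bounded interval, and put $s=\langle I_N(J)\rangle$. Suppose that, for some $A>0$ and $0<r\le1$,*
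$$
\langle I_N(a,b)\rangle\le A|b-a|\quad\text{for all }a,b\in\mathbb R,\qquad s\ge rA|J|. \tag{17}
$$
*Suppose also that one of the following conditions holds:*
$$
\text{(a)}\quad\sum_x\mathrm{TV}(p_x)\le A/r,\qquad\qquad\text{(b)}\quad|J|^2\sum_x\mathcal F(p_x)\le s.
$$
*There are $c>0$ and $s_0$, depending only on $r$, such that $\Sigma^2(J)\ge c\ln s$ whenever $s\ge s_0$. In case (b) one can take $c=c_0r$.*

Condition (a) is suited to a fixed disorder distribution, while (b) allows very weak disorder. For Gaussian entries of variance $v$, condition (b) reads $|J|\le v\rho$, where $\rho=s/(N|J|)$. If $\rho$ and $A/N$ are of order one, it allows $s$ up to order $Nv$.

The trace in Theorem 1 involves eigenvalues outside $J$, so we need a cutoff. Fix a smooth function $0\le\zeta\le1$, supported in $(-1,1)$ and equal to one on $[-\frac12,\frac12]$.

**Lemma 4.** *Let $L\ge1$, $h(\lambda)=[1-\zeta(\lambda/L)]/(\lambda-i)$ and $f=\operatorname{Tr}h(M)$. Then $f$ has the regularity required in Proposition 1, and $\nu\le C\operatorname{Tr}(M^2+L^2)^{-1}$.*

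*Proof.* Let $Q=(M-iL)^{-1}$ and $\nu_0=\|Q\|_{HS}^2=\operatorname{Tr}(M^2+L^2)^{-1}$. The matrix $U=1+2iLQ$ is unitary.

The function $Lh(Lt)=[1-\zeta(t)]/(t-i/L)$ is smooth on $\mathbb R\cup\{\infty\}$, uniformly in $L$. Its Fourier series in the variable $(t+i)/(t-i)$ gives
$$
h(M)=\frac1L\sum_{k\in\mathbb Z}a_kU^k,\qquad\sum_k(1+k^2)|a_k|\le C.
$$

For $k\ge1$ we have $\partial_x\operatorname{Tr}U^k=-2iLk\,(QU^{k-1}Q)_{xx}$, so $\sum_x|\partial_x\operatorname{Tr}U^k|\le2Lk\nu_0$.

Now apply $\partial_y$ to $(QU^{k-1}Q)_{xx}$. The two factors $Q$ give two terms of modulus $|Q_{xy}(Q^2U^{k-1})_{xy}|$. The factors $U$ give $k-1$ terms of modulus $2L|(Q^2U^j)_{xy}(Q^2U^{k-2-j})_{xy}|$. By the Cauchy–Schwarz inequality and $\|Q\|\le1/L$, the sum over $x,y$ is at most $\nu_0/L$ for a term of the first kind, and at most $2\nu_0/L$ for one of the second kind. Hence
$$
\sum_{x,y}|\partial_x\partial_y\operatorname{Tr}U^k|\le4k^2\nu_0.
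$$

Negative $k$ follow by complex conjugation. Summing the series gives the regularity of $f$ and bounds the derivative terms of $\nu$ by $C\nu_0$. Lastly, $0\le\operatorname{Im}h(\lambda)\le5/(\lambda^2+L^2)$. ∎

*Proof of Theorem 2.* Take $L=C_1/r$, where $C_1$ is a large absolute constant, and define
$$
\varphi(t)=\frac{\zeta(t/L)}{t-i},\qquad X(E,\eta)=\sum_\alpha\varphi\Big(\frac{\lambda_\alpha-E}\eta\Big).
$$
We use the scales
$$
\eta_-=\frac2{rA}\ \le\ \eta\ \le\ \eta_+=\frac{r|J|}{8(L+1)}.
$$
Since $A|J|\ge s$, we have $\eta_+/\eta_-\ge\sqrt s$ once $s\ge s_0(r)$.

*Each scale contributes a constant.* Let $J_\eta$ be the set of $E$ with $[E-L\eta,E+L\eta]\subset J$. Put $\varrho(E)=\langle I_N(E-\eta,E+\eta)\rangle/(2\eta)$. By eq. (17), $\varrho\le A$ and
$$
\int_{J_\eta}\varrho(E)\,dE\ge s-2(L+1)\eta A\ge\tfrac34rA|J|.
$$
The set $S_\eta=\{E\in J_\eta:\varrho(E)\ge rA/2\}$ therefore has measure at least $r|J|/4$.

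Let $E\in S_\eta$. The quantities in eq. (3) satisfy $n\ge\eta\varrho(E)\ge rA\eta/2\ge1$. In case (a), $\kappa\le4/r^4$. In case (b), $\kappa\le2\eta/(r|J|)\le1$.

Apply Lemma 4 to $(M-E)/\eta$. Equation (17) gives
$$
\langle\nu\rangle\le C\,\frac{\pi A\eta}L\le\frac{2\pi C}{C_1}\,n\le\frac n{1000}.
$$
Since $F-f=X(E,\eta)$, Proposition 1 yields
$$
\operatorname{Var}X(E,\eta)\ge c_1,\qquad E\in S_\eta. \tag{18}
$$
Here $c_1>0$ depends only on $r$, and it is absolute in case (b).

*The scales add up.* Let $\tilde I(a)$ be the number of eigenvalues below $a$, minus its mean. Define $w=\tilde I-|J|^{-1}\int_J\tilde I$ on $J$, and $w=0$ elsewhere. Then
$$
\langle\|w\|_2^2\rangle=\frac1{2|J|}\int_J\!\int_J\big\langle|\tilde I(a)-\tilde I(b)|^2\big\rangle\,da\,db=\frac{|J|}2\,\Sigma^2(J).
$$
For $E\in J_\eta$, an integration by parts and $\int\varphi'=0$ give
$$
X(E,\eta)-\langle X(E,\eta)\rangle=-\int\frac1\eta\,\varphi'\Big(\frac{a-E}\eta\Big)w(a)\,da.
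$$
The right side is a convolution, defined for all real $E$. By Plancherel's theorem, its squared modulus, integrated over $\mathbb R\times(0,\infty)$ with the measure $dE\,d\eta/\eta$, is at most
$$
\|w\|_2^2\int|\omega||\hat\varphi(\omega)|^2d\omega\le2\pi\|\varphi\|_2\|\varphi'\|_2\|w\|_2^2\le C\|w\|_2^2.
$$
The constant is uniform in $L\ge1$. Averaging and using eq. (18), we obtain
$$
c_1\,\frac{r|J|}4\,\ln\frac{\eta_+}{\eta_-}\le C|J|\,\Sigma^2(J).
$$
Since $\ln(\eta_+/\eta_-)\ge\frac12\ln s$, the theorem follows. ∎

### 5.2. The Anderson model

Let the $V_x$ have a common density $p$ of bounded variation, such as the uniform density used in [3]. We need two standard estimates, valid for any Hermitian $M_0$. The first is due to Wegner [16], and the second extends Minami's estimate [17]:
$$
\langle I_N(J)\rangle\le\|p\|_\infty N|J|,\qquad\mathbb P\big(I_N(J)\ge k\big)\le\frac{(\pi\|p\|_\infty N|J|)^k}{k!}. \tag{19}
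$$
With $A=N\,\mathrm{TV}(p)$, condition (a) and the first part of eq. (17) hold automatically. Only the lower bound on the density in $J$ remains to be checked.

**Corollary 1.** *Fix a density $p$ of bounded variation.*

*(i) Suppose that $p$ is supported in $[-W,W]$ and that $M_0$ is the adjacency matrix of a graph with degrees at most $d$. For each $\varepsilon>0$ there are $c,\ell_0>0$, depending only on $p,W,d,\varepsilon$, with the following property. Partition $\mathbb R$ into windows of length $\ell/N$, where $\ell_0\le\ell\le N$. The windows with $\Sigma^2(J)<c\ln\ell$ contain, in total, at most $\varepsilon N$ eigenvalues on average.*

*(ii) For any sequence of deterministic real symmetric matrices $M_0$, any energies $E_N$ and any $\Delta>0$, the points $N(\lambda_\alpha-E_N)$ do not converge in law to a random translate of $\Delta\mathbb Z$.*

*Proof.* (i) At most $2(d+W+1)N/\ell$ windows meet $[-d-W,d+W]$. Those with $s<\varepsilon\ell/[2(d+W+1)]$ hold at most $\varepsilon N$ eigenvalues on average. Theorem 2 applies to all the others, with $r$ depending only on $p,W,d,\varepsilon$.

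(ii) Suppose that they converge. By eq. (19), the limit has no fixed atoms, and the first two moments of the count in any bounded interval converge. For a translate of $\Delta\mathbb Z$, the count in an interval of length $\ell$ takes at most two adjacent values, each within one of $\ell/\Delta$.

Let $J=E_N+[0,\ell/N]$ with $\ell\ge4\Delta$. Dominated convergence gives $\limsup_N\Sigma^2(J)\le1/4$, while $s\ge\ell/(2\Delta)$ for large $N$. Theorem 2 applies with $r$ independent of $\ell$, and a large $\ell$ gives a contradiction. ∎

### 5.3. An ensemble that attains the logarithm

In this subsection and the next, the $V_x$ are uniform on $[-\frac12,\frac12]$. By eq. (19) we may take $A=N$, and condition (a) then holds for $r\le1/2$.

**Proposition 2.** *Let $M_0=N^{-1/4}H$, where $H$ is a GOE matrix with off-diagonal variance $1/N$, and let $J=[0,\ell/N]$. For fixed $\ell\ge1$, we have $\langle I_N(J)\rangle\to\ell$ and*
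$$
\lim_{N\to\infty}\Sigma^2(J)=\frac2{\pi^2}\ln\ell+O(1).
$$

*Proof.* Let $t=N^{-1/2}$ and $m_V(z)=N^{-1}\sum_x(V_x-z)^{-1}$. We use the following case of Theorem 2.2 of Landon, Sosoe and Yau [5]. Suppose that $V$ is deterministic and bounded, and that $\operatorname{Im}m_V$ lies between two positive constants on the region
$$
|\operatorname{Re}z|\le N^{-1/8},\qquad N^{-3/4}\le\operatorname{Im}z\le10.
$$
Then the correlation functions of $\operatorname{diag}(V)+\sqrt t\,H$ at energy zero, rescaled by $N\rho_t$, converge vaguely to those of the GOE bulk. Here $\pi\rho_t=\operatorname{Im}m(i0)$, where $m(z)$ is the unique solution of $m=m_V(z+tm)$ in the upper half-plane.

Bernstein's inequality and a union bound over a fine grid show that, outside an event of probability $O(N^{-10})$,
$$
\Big|m_V(z)-\int_{-1/2}^{1/2}\frac{dv}{v-z}\Big|\le N^{-1/10}
$$
throughout this region. The hypothesis then holds. Rouché's theorem gives $m(i0)=i\pi+o(1)$, so $\rho_t\to1$.

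Consequently, along every sequence of such $V$, the first two moments of $I_N(a/N,b/N)$ converge to their GOE values at unit density. The exceptional event contributes $O(N^{-8})$. The GOE number variance is $\frac2{\pi^2}\ln(1+|b-a|)+O(1)$ [1]. Averaging over $a,b\in[0,\ell]$, with dominated convergence, finishes the proof. ∎

Thus $\ln s$ cannot be replaced in Theorem 2 by a function of larger order.

### 5.4. Complex Hermitian matrices

Take $(M_0)_{xy}=i\operatorname{sgn}(y-x)$. This is a case of the one-particle Russian doll model [18], whose disordered version is studied in [19]. The model is known to be exactly solvable, and we include the short computation that we need.

**Proposition 3.** *For this $M_0$, let $J\subset[-\frac12,\frac12]$ satisfy $30/N\le|J|\le N^{-1/2}$. Then eq. (17) and condition (a) hold with $A=N$ and $r=1/8$, but $\operatorname{Var}I_N(a,b)<2$ for all $a,b\in J$.*

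*Proof.* The antisymmetric $k\times k$ matrix with ones above the diagonal has determinant $1$ for even $k$ and $0$ for odd $k$. Every principal minor of $M_0$ of size $k$ is therefore $\operatorname{Re}i^k$. For real $E$, this gives
$$
\det(M-E)=\operatorname{Re}\prod_x(V_x-E+i).
$$
The function $\Theta(E)=\sum_x\arg(V_x-E+i)$ increases from $0$ to $N\pi$. The eigenvalues are the $N$ solutions of $\Theta(E)\in\frac\pi2+\pi\mathbb Z$. For $a<b$ it follows that
$$
\Big|I_N(a,b)-\frac1\pi\sum_x\int_a^b\frac{dE}{1+(V_x-E)^2}\Big|\le1.
$$
On $J$ the integrands lie in $[\frac12,1]$. Hence $s\ge N|J|/(2\pi)-1\ge N|J|/8$. The summands are independent, so
$$
\sqrt{\operatorname{Var}I_N(a,b)}\le1+\frac{\sqrt N\,|J|}\pi\le1+\frac1\pi<\sqrt2.\qquad∎
$$

The variance stays bounded in windows that contain of order $\sqrt N$ eigenvalues. No argument that is insensitive to the symmetry class can therefore prove Theorem 2.

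## 6. Final remarks

In the replica calculation of [2], the logarithm comes from a harmonic series cut off at the matrix size. Here it comes from $\int d\eta/\eta$, because every dyadic scale between the level spacing and the width of the window contributes at least a constant. Under the hypotheses of Theorem 2, no choice of a real symmetric $M_0$ can remove these contributions, whereas a complex Hermitian $M_0$ can.

Our constant is far from the GOE value, and we do not know whether the best constant is $2/\pi^2$. We have not removed the average over the endpoints in eq. (1), although Theorem 1 holds at each fixed energy. Finally, the proof needs a density for the diagonal entries, so Bernoulli potentials and purely off-diagonal disorder are not covered.

## References

[1] M. L. Mehta, *Random Matrices*, 3rd ed., Elsevier, 2004.

[2] F. L. Metz, Replica-symmetric approach to the typical eigenvalue fluctuations of Gaussian random matrices, arXiv:1510.06637.

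[3] F. L. Metz and I. Pérez Castillo, Level compressibility for the Anderson model on regular random graphs and the eigenvalue statistics in the extended phase, arXiv:1703.10623.

[4] N. Minami, *Commun. Math. Phys.* **177** (1996) 709.

[5] B. Landon, P. Sosoe and H.-T. Yau, Fixed energy universality of Dyson Brownian motion, *Adv. Math.* **346** (2019) 1137, arXiv:1609.09011.

[6] OpenAI, GOE bulk universality for fixed-degree random regular graphs, preprint, github.com/openai/math, 2026.

[7] Y. He, J. Huang and X. Wang, Bulk universality of random regular graphs, arXiv:2610.08127.

[8] OpenAI, Fixed-energy universality for weak Anderson disorder on random regular graphs, preprint, github.com/openai/math, 2026.

[9] F. Yang and J. Yin, Delocalization and bulk universality for finite-volume Anderson models at weak disorder, arXiv:2612.36895.

[10] B. L. Altshuler and B. I. Shklovskii, *Sov. Phys. JETP* **64** (1986) 127.

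[11] J. T. Chalker, I. V. Lerner and R. A. Smith, *Phys. Rev. Lett.* **77** (1996) 554; J. T. Chalker, V. E. Kravtsov and I. V. Lerner, *JETP Lett.* **64** (1996) 386.

[12] T. Cacoullos, *Ann. Probab.* **10** (1982) 799.

[13] J. Wehr and M. Aizenman, *J. Stat. Phys.* **60** (1990) 287.

[14] A. Bhattacharyya, *Sankhyā* **8** (1946) 1.

[15] D. Nualart, *The Malliavin Calculus and Related Topics*, 2nd ed., Springer, 2006, section 1.3.

[16] F. Wegner, *Z. Phys. B* **44** (1981) 9. For this form, see M. Aizenman and S. Warzel, *Random Operators*, AMS, 2015.

[17] G. M. Graf and A. Vaghi, *Lett. Math. Phys.* **79** (2007) 17; J. V. Bellissard, P. D. Hislop and G. Stolz, *J. Stat. Phys.* **129** (2007) 649.

[18] A. LeClair, J. M. Román and G. Sierra, *Phys. Rev. B* **69** (2004) 020505; C. Dunning and J. Links, *Nucl. Phys. B* **702** (2004) 481.

[19] V. R. Motamarri, A. S. Gorsky and I. M. Khaymovich, Localization and fractality in disordered Russian Doll model, arXiv:2112.05066.
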